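# Global minimizers and contact forces for two clasped elastic rods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Impenetrability confines elastic rods to a nonconvex infinite intersection, whose normal cone gives only a necessary condition for a minimum. We solve the global problem for the *clasp*: two linked, infinite, inextensible rods under balanced symmetric end loads, with smooth strictly convex energies depending only on curvature. The least energy among all spatial configurations is the maximum of a concave functional of the contact force. The minimizing rods are planar, and are unique up to rigid motion and, when they touch at only one point, a relative rotation. For identical Euler–Bernoulli rods pulled at a sufficiently small angle, the contact set is one point up to an explicit load. At every larger load it is a Jordan curve, and there are no point forces.

**Key words:** Normal cone, infinite intersection, elastic rod, hard contact, convex duality.

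**AMS subject classifications.** 49J52, 49N15, 74K10, 74M15, 90C34.

## 1 Introduction

For a constrained problem
$$\text{Minimize: } E(x)\quad\text{subject to: } x\in\mathcal A \tag{1}$$
the normal cone supplies the necessary condition
$$-E'(\bar x)\in N(\bar x;\mathcal A). \tag{2}$$
Seidman [11] estimated this cone for infinite intersections of smooth inequality constraints. His motivation was a rod which may not penetrate itself, with one constraint for each pair of well separated material points. Theorem 4.3 of [11] allows (2) to be read as an equilibrium equation in which the contact force is a measure. See [9], [10] for such equations and [6] for the existence of minimizers.

Since $\mathcal A$ is not convex, two questions remain.

1. Which solution of (2) solves (1)?
2. What is the measure? In particular, would finitely many of the constraints account for it?

We address these for two rods hooked through each other and pulled apart. If their radii add up to 1, the centerlines must satisfy
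$$|x_1(s)-x_2(t)|\ge 1\quad\text{for all } s,t. \tag{3}$$

**Example 1.1.** Take two rods with bending energy density $B\kappa^2/2$. Pull the ends of the first with tension $T$ at the angle $\alpha$ above the horizontal, and those of the second at the same angle below it. An obvious candidate consists of two elasticae in perpendicular planes, pressed together at their tips. The curvature at each tip is then $2\sqrt{T/B}\sin(\alpha/2)$, and (3) fails once this exceeds 1. One might expect the contact then to split into a few points, or each rod to wrap around the tip of the other. For small $\alpha$ neither happens.

Our main result, Theorem 3.1, allows the rods to have different tensions, angles and bending laws, subject to (4), (5) below. It identifies the minimum in (1) with the maximum of a concave functional of measures, and it describes all minimizers. The competitors are arbitrary linked space curves of finite energy. In particular, an equilibrium consisting of two symmetric strictly convex curves in perpendicular planes is the global minimizer.

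Theorem 4.3 then answers the second question for Example 1.1 with small $\alpha$. Beyond the critical load the tips separate, and the rods touch along a closed curve with no concentrated forces.

**Remark 1.2.** The closest earlier work concerns the *ideal* clasp, where only length is minimized. Critical configurations were found by Starostin [13] and by Cantarella, Fu, Kusner, Sullivan and Wrinkle [2], and with a curvature bound in [1]. Those papers discovered the gap between the tips and the closed line of contact in that setting, and [1], [2] conjecture global minimality. We do not treat the ideal problem, but we adopt from them the use of the slope as parameter.

Experiments on elastic clasps [7] show the pressure concentrated along a closed ridge; see [4] for recent computations. Equilibria with point and line contact are constructed in [5], and the contact set of a rod confined to a cylinder is analyzed in [8].

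Two further ideas are borrowed. Developing a surface through a curve and placing discs about its punctures is the method of [3]. The minimum principle for negative Schwarzian derivative is Singer's [12]. ■

## 2 Setting, notation, hypotheses

We are given tensions $T_i>0$ and angles $\alpha_i\in(0,\pi/2]$ for which the loads balance:
$$T_1\sin\alpha_1=T_2\sin\alpha_2=:V. \tag{4}$$
The index $i$ is dropped when only one rod is under discussion. Each bending law is finite on an interval $[0,\kappa_*)$, where $0<\kappa_*\le\infty$, and equals $+\infty$ beyond it. We assume
$$\begin{gathered}W\in C^2[0,\kappa_*),\qquad W(0)=W'(0)=0,\qquad W''>0,\\ M(\kappa):=\kappa W'(\kappa)-W(\kappa)\to\infty\quad\text{as }\kappa\to\kappa_*.\end{gathered} \tag{5}$$

Let $\hat\kappa$ be the inverse of $M$ and put $\omega=W'\circ\hat\kappa$. On bounded intervals $\hat\kappa(m)$ is comparable to $\sqrt m$. Since $\omega'=1/\hat\kappa$, the function $\omega$ is strictly concave. Convexity of $W$ gives, for $\kappa,m\ge0$,
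$$W(\kappa)+m\ge\omega(m)\,\kappa,\quad\text{with equality exactly when }\kappa=\hat\kappa(m). \tag{6}$$
[For $W=B\kappa^2/2$ one has $\omega(m)=\sqrt{2Bm}$.]

We write $x_1=(\xi_1,z_1)$ and $x_2=(\xi_2,-z_2)$ with $\xi_i\in\mathbb R^2$. Thus $z_i$ is measured in the direction in which rod $i$ is pulled.

**Definition 2.1.** *A rod is a unit speed curve $x\in H^2_{\rm loc}(\mathbb R\to\mathbb R^3)$ such that, for some unit vector $e\in\mathbb R^2$,*
$$E(x)=\int_{\mathbb R}\Big[W(|x''|)+T\big(1-\cos\alpha\;e\cdot\xi'-\operatorname{sgn}(s)\sin\alpha\;z'\big)\Big]ds-2Vz(0)<\infty. \tag{7}$$

This is the bending energy plus the potential of the end loads, with an infinite constant removed. It does not depend on the origin of $s$. The vectors $e_1,e_2$ are left free, and by (4) the sum $E_1+E_2$ is translation invariant.

The integrand is nonnegative, so Jensen's inequality gives $\int_s^{s+1}|x''|\to0$ as $|s|\to\infty$. Hence $(\xi',z')\to(\cos\alpha\,e,\pm\sin\alpha)$ and $z\to+\infty$ as $s\to\pm\infty$.

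**Definition 2.2.** *The linking number of two disjoint rods is the Brouwer degree at $0$ of $(s,t)\mapsto\xi_1(s)-\xi_2(t)$ on the bounded open set $\{z_1(s)+z_2(t)<0\}$. The admissible set $\mathcal A$ consists of the pairs of rods which satisfy (3) and have nonzero linking number.*

We use two properties of this number. It is unchanged by bounded continuous deformations which keep the curves disjoint. If it is nonzero, some point of the second curve lies directly above a point of the first.

Let $\rho$ be a positive continuous even function on $(-\alpha,\alpha)$ with infinite integral. The *standard curve* with radius of curvature $\rho$ and tip at $z=b$ is given, in any vertical plane, by
$$X(\theta)=\int_0^\theta\rho(\vartheta)\cos\vartheta\,d\vartheta,\qquad z(\theta)=b+\int_0^\theta\rho(\vartheta)\sin\vartheta\,d\vartheta. \tag{8}$$
It is the graph $z=f(X)$ of an even strictly convex function. Its unit tangent is $\tau(\theta)=(\cos\theta,\sin\theta)$ and its curvature is $\kappa=1/\rho$. For $\theta\ge0$ we set
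$$g(\theta)=X\tan\theta-z+b=\int_0^\alpha G(\theta,\vartheta)\rho(\vartheta)\,d\vartheta,\qquad G(\theta,\vartheta)=\frac{[\sin(\theta-\vartheta)]_+}{\cos\theta}. \tag{9}$$

An *orthogonal pair* consists of two standard curves in perpendicular planes with a common axis $X=0$. We say that such a pair in $\mathcal A$ is *in equilibrium* if it satisfies (2) in the following form. There is a finite measure $\nu\ge0$ on the contact pairs $\{|x_1(s)-x_2(t)|=1\}$, and each rod has an internal force $n$, lying in its plane, with
$$dn_1=\int_t\big(x_2(t)-x_1(s)\big)\,d\nu,\qquad n(\pm\infty)=T\tau(\pm\alpha),\qquad \frac d{ds}W'(\kappa)=-n\cdot\tau'(\theta), \tag{10}$$
and with the symmetric formula for $dn_2$.

Finally we describe the dual problem. On $Q=[0,\alpha_1)\times[0,\alpha_2)$ let
$$c(\theta,\phi)=\sqrt{1+\tan^2\theta+\tan^2\phi}\ \le\ \sec\theta+\sec\phi-1 .$$
For a probability measure $\Pi$ on $Q$ with marginals $\mu_1,\mu_2$, define for each rod
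$$m(\vartheta)=m^0(\vartheta)-V\!\int G(\theta,\vartheta)\,d\mu(\theta),\qquad m^0(\vartheta)=T\big(1-\cos(\alpha-\vartheta)\big),\qquad 0\le\vartheta\le\alpha. \tag{11}$$
Let $\mathcal P$ be the convex set of those $\Pi$ for which $m_1,m_2\ge0$. It contains the unit mass $\delta_0$ at $(0,0)$. On $\mathcal P$ we consider the concave functional
$$D(\Pi)=2V\int c\,d\Pi+2\sum_{i=1,2}\int_0^{\alpha_i}\omega_i(m_i)\,d\vartheta. \tag{12}$$

## 3 Main theorem

**Theorem 3.1.** *Assume (4), (5).*

*(a) The functional $D$ has a unique maximizer $\Pi$ in $\mathcal P$, and $\min_{\mathcal A}(E_1+E_2)=D(\Pi)$.*

*(b) For this $\Pi$ one has $m_i>0$ on $[0,\alpha_i)$. The orthogonal pair with*
$$\rho_i=1/\hat\kappa_i(m_i),\qquad -(b_1+b_2)=d:=\max_Q\,[c(\theta,\phi)-g_1(\theta)-g_2(\phi)] \tag{13}$$
*is a minimizer. If $\Pi\ne\delta_0$, it is the only one up to translation, rotation about the vertical, and parametrization. If $\Pi=\delta_0$, any further minimizer is obtained by turning one rod about the common axis.*

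*(c) Up to the same motions, this is the only orthogonal pair in $\mathcal A$ which is in equilibrium. Its contact pairs have slope angles $(\pm\theta,\pm\phi)$, where $(\theta,\phi)$ ranges over the set $Z$ of maximizers in (13). It satisfies (10) with $\nu$ obtained by dividing $2Vc\,\Pi$ equally among the four choices of sign.*

*(d) The set $Z$ is compact, carries $\Pi$, and is decreasing: it contains no two points with $\theta<\theta'$ and $\phi<\phi'$.*

The proof rests on two inequalities. For an arbitrary rod let $\sigma(s)=\int_0^s|\xi'|$. The plane curve $(\sigma,z)$ is obtained by unrolling the vertical cylinder through the rod. For $0\le\theta<\alpha$ put
$$k(\theta)=\tfrac12\max_{s,s'}\Big\{\big(\sigma(s')-\sigma(s)\big)\tan\theta-z(s)-z(s')\Big\}. \tag{14}$$
The maximum exists because the slope angle tends to $\pm\alpha$. For a standard curve, $k=g-b$.

**Lemma 3.2.** *For every pair in $\mathcal A$ and every $(\theta,\phi)\in Q$,*
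$$k_1(\theta)+k_2(\phi)\ge c(\theta,\phi). \tag{15}$$

PROOF: Suppose first that a point $P$ of height $\eta$ lies directly above $x_1(s_0)$ and at distance at least $R>0$ from rod 1. Since $|\xi_1(s)-\xi_1(s_0)|\le|\sigma_1(s)-\sigma_1(s_0)|$, the unrolled curve avoids the open disc of radius $R$ about $(\sigma_1(s_0),\eta)$. It passes below the center and rises to infinity in both directions. It therefore has points with $\sigma_1-\sigma_1(s_0)=\pm R\sin\theta$ and $z_1\le\eta-R\cos\theta$. Using these in (14) gives
$$k_1(\theta)\ge R\sec\theta-\eta. \tag{16}$$

Now set $q=\tan\phi$, $y=q/c<1$ and $\zeta=k_2(\phi)-qy$. We will find, for arbitrarily small $\varepsilon>0$, such a point with
$$\eta\le\zeta+\varepsilon,\qquad R^2=1-y^2-\varepsilon^2 .$$
Letting $\varepsilon\to0$ in (16) then gives $k_1+k_2\ge\sqrt{1-y^2}\sec\theta+qy=c$.

If rod 2 never rises above height $\zeta$, as is the case when $q=0$, linking provides $P$ on rod 2 itself. Otherwise consider its *cap*, the part of height at least $\zeta$. By (14), the values of $\sigma_2$ at two points of the cap differ by at most $2y$. The cap therefore projects into a horizontal disc of radius $y$.

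Divide the range of heights of the cap into closed layers of equal small thickness $\varepsilon$. Points $P_j$ of rod 2 in one layer lie in a ball of radius $\sqrt{y^2+\varepsilon^2}$. For a convex combination $P=\sum\lambda_jP_j$ and any $x$ on rod 1, (3) gives
$$|x-P|^2=\sum\lambda_j|x-P_j|^2-\sum\lambda_j|P_j-P|^2\ge R^2 .$$
Thus the convex hull of the part of rod 2 in any one layer stays at distance at least $R$ from rod 1.

Choose a point of rod 2 at each dividing height. Let $\psi(\eta)$ be the polygon through these points, parametrized by height. Move each point $x_2(t)$ of height $\eta\ge\zeta$ along a segment to
$$(1-\chi)x_2(t)+\chi\,\psi(\eta),\qquad \chi=\min\{1,(\eta-\zeta)/\varepsilon\}.$$
Then slide the points with $\eta>\zeta+\varepsilon$ down the polygon to $\psi(\zeta+\varepsilon)$.

Both deformations are continuous and take place in the convex hulls just considered, so the linking number is preserved. Every point of the resulting curve has height at most $\zeta+\varepsilon$ and distance at least $R$ from rod 1. One of them lies directly above rod 1, and this is the required $P$. ■

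**Lemma 3.3.** *Let $\mu$ be a probability measure on $[0,\alpha)$ with $m\ge0$. Then every rod satisfies*
$$E(x)\ge2V\int k\,d\mu+2\int_0^\alpha\omega(m)\,d\vartheta. \tag{17}$$
*If $m>0$ on $[0,\alpha)$, equality forces $x$ to be a standard curve with $\rho=1/\hat\kappa(m)$.*

PROOF: Let $\Theta=\arcsin z'$ be the slope angle of the unrolled curve. As the latitude of $x'$ on the sphere, it is locally absolutely continuous with $|\Theta'|\le|x''|$.

For $|\theta|<\alpha$ the function $\sigma\tan\theta-z$ attains its maximum on a compact set, where $\Theta=\theta$. Let $I_\theta$ be the convex hull of this set. If $s,s'$ are maximizers for $\theta<\theta'$, adding the two maximality inequalities gives $\sigma(s)\le\sigma(s')$. Since $\sigma'(s)>0$ and $\Theta(s)\ne\Theta(s')$, it follows that $s<s'$. Limits of maximizers are maximizers, so the ordered intervals $I_\theta$ fill an open interval $J$.

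Define $\vartheta(s)=\theta$ for $s\in I_\theta$. This function is nondecreasing and agrees with $\Theta$ at the endpoints of each $I_\theta$. Hence $\vartheta(s')-\vartheta(s)\le\int_s^{s'}|x''|$ for $s<s'$. So $\vartheta$ is locally absolutely continuous, and $0\le\vartheta'\le|x''|$.

Over a nondegenerate $I_\theta$, the chord of the unrolled curve has direction $\tau(\theta)$. Let $v$ be the ratio of chord length to arc length there, and put $v=1$ elsewhere on $J$. The derivative $(\sigma',z')$ and the vector $v\tau(\vartheta)$ have the same integral over each nondegenerate $I_\theta$, and they coincide elsewhere on $J$. Taking $\min I_0$ as the origin of $s$, we obtain
$$2k(\theta)=-2z(0)+\int_J v\,G(\theta,|\vartheta|)\,ds$$
and, using $e\cdot\xi'\le\sigma'$,
$$E(x)\ge\int_J\Big[W(|x''|)+T\big(1-v\cos(\alpha-|\vartheta|)\big)\Big]ds-2Vz(0).$$

Since $m\ge0$, these show that $k$ is $\mu$-integrable. Writing $m$ for $m(|\vartheta(s)|)$, and using $v\le1$, $m\le T$ and (6), we find
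$$\begin{aligned}E(x)-2V\!\int k\,d\mu&\ge\int_J\big[W(|x''|)+T(1-v)+vm\big]ds\ge\int_J\big[W(|x''|)+m\big]ds\\&\ge\int_J\omega(m)\,|x''|\,ds\ge\int_J\omega(m)\,\vartheta'\,ds.\end{aligned}$$
This is (17).

If $m>0$ and equality holds, then $\vartheta'=|x''|=\hat\kappa(m)>0$ a.e. on $J$. Every $I_\theta$ is then a point and $\Theta=\vartheta$. The bound $m\le T(\alpha-\vartheta)^2/2$ gives $\int_0^\alpha d\vartheta/\hat\kappa(m)=\infty$, so $J=\mathbb R$. Finally $|x''|=|\Theta'|$ means that the longitude of $x'$ is constant. Thus $x$ lies in a vertical plane and is the stated standard curve. ■

PROOF OF THEOREM 3.1: The two lemmas give
$$E_1+E_2\ge D(\Pi)\quad\text{for every pair in }\mathcal A\text{ and every }\Pi\in\mathcal P. \tag{18}$$

*Step 1: orthogonal pairs.* Consider an orthogonal pair which satisfies (15). The convex conjugate $f_i^*(p)$ equals $k_i(\arctan|p|)$ for $|p|<\tan\alpha_i$ and is infinite for $|p|>\tan\alpha_i$. Hence $f_1^*(p)+f_2^*(q)\ge\sqrt{1+p^2+q^2}$ on $\mathbb R^2$. Conjugating,
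$$f_1(X)+f_2(Y)\le-\sqrt{1-X^2-Y^2}\quad\text{for }X^2+Y^2\le1. \tag{19}$$
This gives (3). The horizontal projections cross exactly once, transversally and with rod 1 below, so the linking number is $\pm1$.

At a contact pair, the connecting segment is normal to both rods. No tangent is vertical, so this segment is not horizontal. Thus $X^2+Y^2<1$ and equality holds in (19). Differentiating (19) there gives
$$X=\frac{\tan\theta}c,\qquad Y=\frac{\tan\phi}c,\qquad z_1+z_2=-\frac1c, \tag{20}$$
whence $k_1(|\theta|)+k_2(|\phi|)=c$. Conversely, differentiating (15) at a point of equality gives (20), and so a contact pair.

*Step 2: certificates.* Call $\Pi\in\mathcal P$ a *certificate* if $m_i>0$ on $[0,\alpha_i)$ and, with $\rho_i=1/\hat\kappa_i(m_i)$, the measure $\Pi$ is carried by the set $Z$ of maximizers of $c-g_1-g_2$. The pair (13) then satisfies (15), with equality on $Z$. By (6), (9) and (11),
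$$\tfrac12E_i=\int_0^{\alpha_i}\rho_i\big[W_i(1/\rho_i)+m_i^0\big]d\vartheta-Vb_i=\int_0^{\alpha_i}\omega_i(m_i)\,d\vartheta+V\!\int k_i\,d\mu_i .$$
So $E_1+E_2=D(\Pi)$. This is finite because $m_i(0)\ge0$ makes $c$ integrable. By Step 1 the pair is in $\mathcal A$, and by (18) both it and $\Pi$ are optimal.

*Step 3: existence.* Take $\vartheta=\alpha-2\delta$ in the inequality $m\ge0$. This yields
$$V\int_{[\alpha-\delta,\alpha)}\sec\theta\,d\mu\le2T\sin\delta .$$
Hence $\mathcal P$ is tight, and $c$ and $G(\cdot,\vartheta)$ are uniformly integrable over $\mathcal P$. It follows that $\mathcal P$ is weakly compact and $D$ is continuous.

Let $\Pi$ be any maximizer; we show it is a certificate. Put $\rho=1/\hat\kappa(m)$, for now allowing the value $\infty$. Compare $\Pi$ with $(1-\varepsilon)\Pi+\varepsilon\delta_0$. Since $m\le m^0$, monotone convergence of the difference quotients gives
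$$\int_0^\alpha\rho\,(m^0-m)\,d\vartheta<\infty. \tag{21}$$

Suppose $m(\vartheta_0)=0$ for some $\vartheta_0<\alpha$. The smooth function
$$\tilde m(\vartheta)=m^0(\vartheta)-V\int_{(\vartheta_0,\alpha)}\frac{\sin(\theta-\vartheta)}{\cos\theta}\,d\mu(\theta)$$
satisfies $\tilde m\ge m\ge0$ and vanishes at $\vartheta_0$. Its derivative there is zero if $\vartheta_0>0$, and is $-V\mu(\{0\})\le0$ if $\vartheta_0=0$. So $m=O((\vartheta-\vartheta_0)^2)$ to the right of $\vartheta_0$, contradicting (21). Thus $m>0$ on $[0,\alpha)$.

For any $(\theta,\phi)\in Q$, the measure $(1-\varepsilon)\Pi+\varepsilon\delta_{(\theta,\phi)}$ now lies in $\mathcal P$ for small $\varepsilon$. Indeed, $m_1$ is bounded away from zero on $[0,\theta]$ and can only increase on $[\theta,\alpha_1]$, and similarly for $m_2$. Differentiate $D$ at $\varepsilon=0$, using bounded convergence on the first interval and monotone convergence on the second. The result is
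$$c(\theta,\phi)-g_1(\theta)-g_2(\phi)\le\int(c-g_1-g_2)\,d\Pi ,$$
where the right side is finite by (21). So $\Pi$ is a certificate.

*Step 4: the set $Z$ and uniqueness of $\Pi$.* By (20), $z_1+z_2<0$ on $Z$. Since $z_i\to\infty$, the set $Z$ is compact. If $\theta<\theta'$ and $\phi<\phi'$, strict concavity of the square root gives
$$c(\theta,\phi)+c(\theta',\phi')<c(\theta,\phi')+c(\theta',\phi),$$
so $(\theta,\phi)$ and $(\theta',\phi')$ cannot both be in $Z$. This proves (d).

By strict concavity of $\omega_i$, all maximizers have the same $m_i$. They have the same marginals too, since $m$ determines $\int(\tan\theta-\tan\vartheta)_+d\mu(\theta)$ for each $\vartheta$. A probability measure carried by a decreasing set is determined by its marginals, through
$$\Pi([0,\theta]\times[0,\phi])=\big(\mu_1[0,\theta]+\mu_2[0,\phi]-1\big)_+ .$$
This proves (a).

*Step 5: uniqueness of the minimizer.* Any minimizer gives equality in (18). By Lemma 3.3 it consists of standard curves with the radii (13), and equality in (15) on the support of $\Pi$ gives $b_1+b_2=-d$. Let $e_1,e_2$ be the horizontal directions of their planes, oriented so that $\gamma=e_1\cdot e_2\ge0$.

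A horizontal translation of one rod by less than 1 preserves the linking number. So every vector $u$ in the open unit disc equals $\xi_1-\xi_2$ for some pair of points with $z_1+z_2<0$. In particular $e_1,e_2$ are independent, and this pair is unique. By (3) it satisfies $z_1+z_2\le-\sqrt{1-|u|^2}$.

Let $(X_0,Y_0)$ be the abscissae of the pair belonging to $u=0$. Take $(\theta,\phi)\in Z$, with $X,Y$ as in (20), and use $u=\pm(Xe_1-Ye_2)$:
$$f_1(X_0\pm X)+f_2(Y_0\pm Y)\le-\sqrt{1-X^2-Y^2+2\gamma XY}\le f_1(X)+f_2(Y).$$
Average over the two signs. As $f_1,f_2$ are even and strictly convex, we get $X_0=Y_0=0$ and $\gamma XY=0$. So the axes coincide and $(X,Y)$ is a contact pair.

If $Y=0<X$, the connecting segment is normal to the tangent $e_2$, so $\gamma X=0$. The case $X=0<Y$ is the same. Thus $\gamma=0$ unless $Z=\{(0,0)\}$, which proves (b).

*Step 6: equilibria.* Take an orthogonal pair in $\mathcal A$ satisfying (10). Lemma 3.2 and Step 1 apply to it. By (20), in the coordinates $(X,z)$ of either rod, $dn$ is the corresponding marginal of $(-\tan\theta,1)\,\nu/c$. This is orthogonal to $\tau(\theta)$.

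Since $dM=\kappa\,dW'$, it follows from (10) that $M(\kappa)+n\cdot\tau$ is constant along the rod. The constant is $T$, because $\int\kappa\,ds<\infty$ forces $\kappa\to0$ along a sequence $s\to\infty$.

Let $\Pi$ be the image of $\nu/(2Vc)$ under $(s,t)\mapsto(|\theta|,|\phi|)$. Vertical balance makes it a probability measure. Integrate $dn$ from each end of the rod and average the identities $M(\kappa)=T-n\cdot\tau$ at slopes $\pm\vartheta$. This gives $M(\kappa(\vartheta))=m(\vartheta)$. Hence $\Pi$ is a certificate, and the pair is (13).

Conversely, take the pair (13) and define $\nu$ as in (c). The forces normal to each plane cancel by symmetry. The resulting $n$ has the required limits and satisfies $n\cdot\tau=T-m(|\vartheta|)$. Therefore
$$\frac d{ds}W'(\kappa)=\kappa\,\frac d{d\vartheta}\omega(m)=\frac{dm}{d\vartheta}=-n\cdot\tau'\quad\text{a.e.},$$
which is (10). This proves (c). ■

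## 4 The contact set

From now on we consider the minimizer (13). Differentiating (11) gives, for each rod,
$$m''+m=T-V\sec\vartheta\;\mu,\qquad -m'(\vartheta+)=T\sin(\alpha-\vartheta)-V\!\int_{(\vartheta,\alpha)}\frac{\cos(\theta-\vartheta)}{\cos\theta}\,d\mu(\theta). \tag{22}$$
The first identity holds in distributions on $(0,\alpha)$. The second gives $m'(0+)=-V\mu(\{0\})$.

Let $Z_i$ be the projection of $Z$ on the $i$th coordinate and $\beta_i=\max Z_i$. A *free arc* is a component of $(0,\beta_i)\setminus Z_i$. We introduce
$$N=\frac X{\sin\theta},\qquad j=1-\kappa N,\qquad A=\frac j{\sin^2\theta},\qquad h=-z-N\cos\theta .$$
Here $N$ is the distance to the axis along the normal. It is the mean of $\rho$ on $[0,\theta]$ with weight $\cos\vartheta$, and we set $N(0)=\rho(0)$. Direct differentiation gives
$$N'=\rho j\cot\theta,\qquad j'=-\kappa'N-j\cot\theta,\qquad(\rho j\sin\theta)'=\rho'\sin\theta,\qquad \frac{dh}{dz}=-A. \tag{23}$$

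**Lemma 4.1.** *The following hold for rod 1, and symmetrically for rod 2.*

*(i) If $(\theta,\phi)\in Z$, then $h_1(\theta)\le z_2(\phi)$, that is, $N_1(\theta)\cos\theta\ge1/c$. Equality holds if $\theta>0$.*

*(ii) One has $j\ge0$ on $[0,\beta]$ and $j>0$ on free arcs. In particular $N$ is nondecreasing on $[0,\beta]$.*

*(iii) If a free arc begins at $0$, then $\mu(\{0\})>0$. In all cases $0\in Z_1$.*

*(iv) If $\mu(\{0\})>0$, then $A(\theta)\to\infty$ as $\theta\downarrow0$.*

PROOF: Regard
$$\Omega=\tfrac12\big[X_1^2+X_2^2+(z_1+z_2)^2-1\big]$$
as a function of $(z_1,z_2)$. It is nonnegative and vanishes exactly on $Z$. We have $\partial\Omega/\partial z_1=z_2-h_1$ and $\partial^2\Omega/\partial z_1^2=A_1$. This gives (i), and also $j\ge0$ on $Z_1$; note that $j(0)=0$.

On a free arc $m''=T-m>0$. So $\rho'$ vanishes at most once there and can change sign only from $+$ to $-$. By (23), $\rho j\sin\theta$ exceeds the smaller of its end values, which proves (ii).

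If a free arc began at 0 with $\mu(\{0\})=0$, then $m'>0$ and $\rho'<0$ on it. By (23) we would have $j<0$ there, contrary to (ii). This proves the first assertion of (iii), and the second follows.

In (iv), $\rho'$ has a positive lower bound near 0. By (23), $j$ is at least a positive multiple of $\theta$. ■

**Corollary 4.2.** *Assume (4), (5) and put $\kappa_i^0=\hat\kappa_i\big(T_i(1-\cos\alpha_i)\big)$. The rods (13) touch at exactly one point if and only if $\kappa_1^0,\kappa_2^0\le1$. If $\kappa_1^0,\kappa_2^0>1$, the tips do not touch each other, and each tip touches the other rod in at least two points.*

PROOF: Suppose $\kappa_1^0,\kappa_2^0\le1$ and try $\Pi=\delta_0$. Then $\rho_i>1$ away from 0, so $g_i(\theta)>\sec\theta-1$ for $\theta>0$. Hence $c-g_1-g_2\le1$, with equality only at the origin, and $\delta_0$ is a certificate. Conversely, a single contact means $Z=\{(0,0)\}$, and Lemma 4.1(i) gives $\kappa_i^0\le1$.

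Now let $\kappa_1^0,\kappa_2^0>1$ and suppose $(0,0)\in Z$. Then $N_i(0)\ge1$, so neither marginal is concentrated at 0. Being decreasing, $Z$ lies in the coordinate axes. Therefore $\mu_1(\{0\})>0$, and $Z$ contains a point $(\theta,0)$ with $\theta>0$.

At that point $N_1(\theta)=1$. By monotonicity $N_1\equiv1$, and so $\rho_1\equiv1$, on $[0,\theta]$. This contradicts $m_1'(0+)<0$. The last assertion follows from Lemma 4.1(iii). ■

**Theorem 4.3.** *There is an absolute constant $\alpha_0>0$ with the following property. Let both rods have the law $W=B\kappa^2/2$, the tension $T$ and the angle $\alpha\le\alpha_0$, and suppose*
$$2\sqrt{T/B}\,\sin(\alpha/2)>1 .$$
*Then the contact pairs of the global minimizer form a Jordan curve, and the contact force on each rod is absolutely continuous with respect to arclength.*

PROOF: Normalize $B=1$ and write $T=\lambda^2$, so that $m=\kappa^2/2$ and $\lambda>1/\alpha$. All estimates below hold for $\alpha$ smaller than an absolute constant, uniformly in $\lambda$.

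By uniqueness, $\Pi$ and $Z$ are symmetric in $(\theta,\phi)$. We take $b_1=b_2$, drop indices, and write $S$ for $Z_1=Z_2$. Since $0\in S$ and $Z$ is decreasing, $(0,\beta)$ and $(\beta,0)$ belong to $Z$. By Corollary 4.2, $\beta>0$. Lemma 4.1 gives
$$\cos\beta\le N\le1,\qquad\rho\ge N\qquad\text{on }[0,\beta]. \tag{24}$$

Extend $m$ evenly, and by zero outside $[-\alpha,\alpha]$. The extension is nonnegative, and $m''\le\lambda^2$ by (22). Hence $m'^2\le2\lambda^2m$, that is,
$$|\kappa'|\le\lambda. \tag{25}$$

*Step 1: two bounds on the force.* Put $\tilde\mu=\lambda\sin\alpha\;\mu$ and $\ell=\min\{\beta,1/(8\lambda)\}$. We claim
$$\tilde\mu([0,\ell/2])<\tfrac14, \tag{26}$$
$$\tilde\mu((\phi,\alpha))\ge\tfrac12\quad\text{if }0<\phi<\beta,\ A(\phi)\le1,\text{ and }A'(\phi)\text{ exists and is}\le0. \tag{27}$$

From (22) and $m(0)\ge0$ we have
$$-m'(\vartheta+)\ge\lambda\,\tilde\mu([0,\vartheta])\cos\vartheta-\lambda^2\vartheta .$$
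If (26) failed, then on $[\ell/2,\ell]$ we would have $-m'\ge\lambda/9$ and $\rho'=-m'\rho^3\ge\lambda/10$. Averaging $\rho$ and using (24) gives $1\ge N(\ell)\ge\cos\beta+\lambda\ell/100$. Thus $\min\{\lambda\beta,1/8\}\le50\beta^2$, which is impossible for small $\alpha$.

Under the conditions of (27), $j(\phi)\le\alpha^2$ and so $\kappa(\phi)\ge1-\alpha^2$. The inequality $m\le m^0$ then gives $\lambda\sin(\alpha-\phi)\ge0.9$. By (23), $A'\le0$ means $-\kappa'N\le3j\cot\phi$, whence $-m'(\phi)\le5\alpha$. Now (22) yields $\lambda\sec\alpha\;\tilde\mu((\phi,\alpha))\ge0.9\lambda-5\alpha$, and (27) follows.

*Step 2: each slope has one partner.* For $\theta\in S$ with $\theta>0$, the equation $h(\theta)=z(\phi)$ determines $\phi$. Suppose $(0,\phi_0)\in Z$ with $\phi_0<\beta$. Then $N(\phi_0)\ge1$, so $N\equiv1$ and $A\equiv0$ on $(\phi_0,\beta)$. Every point of $Z$ with $\phi>\phi_0$ has $\theta=0$, so $\mu((\phi_0,\alpha))\le\mu(\{0\})$. This contradicts (26) and (27).

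Hence $Z$ is the graph of a strictly decreasing continuous involution of the compact set $S$. We must show that $S=[0,\beta]$.

*Step 3: a Schwarzian derivative.* On a free arc, $h$ is a smooth strictly decreasing function of $z$. Its Schwarzian derivative is
$$\mathcal S=(\log A)_{zz}-\tfrac12\big((\log A)_z\big)^2 .$$
We claim that, with an absolute constant $K$,
$$\mathcal S(\theta)\ge0\ \Longrightarrow\ A'(\theta)<0,\quad A(\theta)\ge\lambda^2/K,\quad\mathcal S(\theta)\le K/\theta^4, \tag{28}$$
$$A(\theta)\le1\ \Longrightarrow\ \mathcal S(\theta)\le-\frac{\lambda^2}{KA(\theta)\,\theta^4}. \tag{29}$$

Write $C=\cot\theta$, $a=-\kappa'/\kappa$, $w=a(1-j)/j$ and
$$R=\frac{(1-j)(\lambda^2-m)}{j\kappa^2}\ \ge\ \frac{\lambda^2}{2j\kappa}.$$
On a free arc (22) reads $a'=2a^2-(\lambda^2-m)/\kappa^2$. Together with (23) this gives
$$(\log A)'=w-3C,\qquad (\log z_\theta)'=a+C,\qquad w'=aw-w^2+(w+a)C-R .$$
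Consequently
$$\Sigma:=(\rho\sin\theta)^2\mathcal S=-\tfrac32w^2+3wC+\tfrac32C^2+3+4aC-R. \tag{30}$$

Suppose first that $j\le6\alpha$. Then $\kappa$ is close to 1, and $4a=\varepsilon w$ with $0\le\varepsilon\le0.1$. Maximizing (30) in $w$, first over $\mathbb R$ and then over $w\ge3C$, shows that
$$\Sigma\le4/\theta^2-R,\qquad\text{and}\qquad\Sigma<0\ \text{ if }A'\ge0. \tag{31}$$
Moreover $R\ge\lambda^2/(4A\theta^2)$. This proves (29), since $A\le1$ implies $j\le\alpha^2$. It also proves (28), once we show that $\mathcal S\ge0$ implies $j\le6\alpha$.

In general (25) and (30) give $\kappa\Sigma\le8/\theta^2+4\lambda/\theta-\lambda^2/2$. So $\mathcal S\ge0$ requires $\lambda\theta<10$. Let $r=1-\kappa(\theta)$. If $r>0$, then (25) gives $\rho\ge1+r/2$ on $[\theta-r\theta/20,\theta]$. Averaging and using (24),
$$1\ge N(\theta)\ge(1+r^2/40)\cos\alpha .$$
Thus $r\le5\alpha$ and $j\le6\alpha$, as required.

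*Step 4: there is no free arc.* Suppose $(\theta_1,\theta_2)$ is a free arc. The partners $\phi_1>\phi_2$ of its endpoints also bound a free arc. We cannot have $S=\{0,\beta\}$, since then $\mu(\{0\})=\frac12$, contrary to (26). Interchanging the two arcs if necessary, we may therefore assume $\phi_2>0$.

By Lemma 4.1, $h$ maps the interval $(z_L,z_R)=(z(\theta_1),z(\theta_2))$ into $(z(\phi_2),z(\phi_1))$. So $F=h\circ h$ is smooth and increasing on $(z_L,z_R)$. Its derivative is $F'=A(\theta)A(\phi)$, where $z=z(\theta)$ and $h(\theta)=z(\phi)$. The function $\delta(z)=\Omega(z,h(z))$ is positive on this interval, and
$$\delta'(z)=A(\theta)\,\big(F(z)-z\big).$$

At the right end, $\delta=0$ and $F(z_R)=z_R$. Hence there are points arbitrarily near $z_R$ with $F(z)<z$. To the right of each is a point with $F'>1$.

At the left end there are two cases.

- If $h(\theta_1)=z(\phi_1)$, the same argument gives points arbitrarily near $z_L$ with $F(z)>z$, each preceded by a point with $F'>1$.
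- Otherwise $\theta_1=0$ and $z(\phi_2)<h(0)<z(\phi_1)$. Then $F(z_L)>z_L$, and $F'\to\infty$ at $z_L$ by Lemma 4.1(iii), (iv). The conclusion is the same.

In between, $F(z)-z$ passes from positive to negative values. So $F'$ has an interior local minimum with $F'<1$. There $F''=0$ and the Schwarzian derivative of $F$ is nonnegative. By the chain rule we obtain $\theta,\phi$ in the two arcs with
$$A(\theta)A(\phi)<1,\qquad\operatorname{sgn}A'(\theta)=\operatorname{sgn}A'(\phi),\qquad\mathcal S(\theta)+A(\theta)^2\mathcal S(\phi)\ge0 .$$
Since $Z$ is decreasing, we also have $\mu((\phi,\alpha))=\mu([0,\theta])$ and $\mu((\theta,\alpha))=\mu([0,\phi])$.

Suppose $\mathcal S(\theta)\ge0$. By (28), $A(\theta)\ge\lambda^2/K$, $A(\phi)<1$ and $A'(\phi)<0$. By (29),
$$\frac K{\theta^4}\ge\frac{\lambda^2A(\theta)^2}{KA(\phi)\phi^4}\ge\frac{\lambda^8}{K^4\phi^4}.$$
So $\theta\le K^{5/4}\beta/\lambda^2\le\ell/2$. Now (26) and (27) contradict each other.

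Otherwise $\mathcal S(\phi)\ge0$. Then $A(\theta)<K/\lambda^2$, $A'(\theta)<0$ and
$$\frac{KA(\theta)^2}{\phi^4}\ge\frac{\lambda^2}{KA(\theta)\theta^4}.$$
This gives $\phi\le K^{5/4}\beta/\lambda^2$, and the same contradiction with $\theta$ and $\phi$ interchanged.

Thus $S=[0,\beta]$, and $Z$ is a strictly decreasing arc from $(0,\beta)$ to $(\beta,0)$. Its four reflections form a Jordan curve.

*Step 5: absolute continuity.* We now have $h\circ h=\mathrm{id}$ for slopes in $(0,\beta)$. Hence $A(\theta)A(\phi(\theta))=1$, where the partner map $\phi(\theta)$ is locally $C^{1,1}$.

By (22), $m$ and therefore $\kappa$ are locally semiconcave. Since $N$ is positive and locally $C^{1,1}$, both $\log A(\theta)$ and $\log A(\phi(\theta))$ are locally semiconvex. Their sum is zero, so $A$ is locally $C^{1,1}$, and so are $\kappa$ and $m$. By (22), $\mu$ has a locally bounded density on $(0,\beta)$.

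It remains to consider $\mu(\{0\})=\mu(\{\beta\})$. If this were positive, Lemma 4.1(iv) would give $A(\phi)\to0$ as $\phi\uparrow\beta$. Then (27) would apply at points arbitrarily near $\beta$, giving $\tilde\mu(\{\beta\})\ge\frac12$. This contradicts (26). ■

## 5 Further remarks

**Example 5.1.** The conclusion of Theorem 4.3 does not extend to all the data allowed in Theorem 3.1. Take identical rods with $T=1$ and $\alpha=\pi/2$. Put $\beta=\pi/4$ and $\Pi=\frac12(\delta_{(\beta,0)}+\delta_{(0,\beta)})$. Then
$$m=1-\sin\vartheta-\tfrac12(\cos\vartheta-\sin\vartheta)_+$$
is positive and strictly decreasing on $[0,\alpha)$. Let $\bar m$ be its mean on $[0,\beta]$ with weight $\cos\vartheta$. For small $\varepsilon>0$, choose a law satisfying (5) with $1/\hat\kappa(m)=1+\varepsilon(\bar m-m)$ on $[m(\beta),m(0)]$. [One prescribes $M$ and solves $W''=M'/\kappa$.] Then $N$ is strictly increasing and $N(\beta)=1$.

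Write $u=\sec\theta-1$, $u'=\sec\phi-1$ and $\Delta=u-g$. Since $d\Delta/du=1-N$, the function $\Delta$ has its strict maximum at $\beta$. On $[0,\beta]$ it is $\varepsilon$ times a fixed nonnegative function which is $O(u)$. The measure $\Pi$ is a certificate provided
$$\Delta(\theta)+\Delta(\phi)-\Delta(\beta)\le1+u+u'-c .$$

The right side is nondecreasing in each variable, so it suffices to consider $\theta,\phi\le\beta$. There the right side is at least $uu'/2$, while the left side is at most $\Delta(\theta)\Delta(\phi)/\Delta(\beta)=O(\varepsilon uu')$. For small $\varepsilon$ the inequality holds, with equality only at $(\beta,0)$ and $(0,\beta)$. The global minimizer has exactly four contact points. ■

**Remark 5.2.** We did not impose the self-avoidance constraints of [11]. For a rod of radius $r$, these require distance at least $2r$ between points at least $\pi r$ apart along the rod. If $\kappa_*\le1/r$, the minimizer satisfies them automatically. Indeed, a convex arc of length at least $\pi r$, curvature at most $1/r$ and total turning $2\gamma<\pi$ has chord at least
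$$r\,[\,2\sin\gamma+(\pi-2\gamma)\cos\gamma\,]\ge2r .$$
In that case Theorem 3.1 is unchanged by adding these constraints. ■

**Remark 5.3.** We have not estimated the best $\alpha_0$, nor described the contact set of Euler–Bernoulli rods at large angles beyond Theorem 3.1(d) and Corollary 4.2. If the two planes of loading are prescribed to be perpendicular, Theorem 3.1 gives the minimizer directly. If they are prescribed at another angle, (18) is still a lower bound, but by Theorem 3.1(b) it is not attained unless $\Pi=\delta_0$. That problem is not solved here. ■
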